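\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof that Sequence-Alignment Mastermind\\ Satisfiability is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goodrich showed that it is NP-complete to decide whether some string has
prescribed longest-common-subsequence scores against a given list of guesses,
when the alphabet is part of the input. We give a simpler proof. It starts from
the same problem, 3-Dimensional Matching, but has no gadgets: there is one guess
per element, every response is $1$, and correctness follows from one two-sided
inequality. A short encoding extends the theorem to every fixed alphabet of size
at least two. We also give brief proofs of two of Goodrich's bounds for learning
a string of known length: one for alignment scores, and one for black-peg scores
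when the string differs from a known reference only by substitutions.
\end{abstract}

\section{Introduction}

In \emph{Mastermind}, one player hides a string $Q$ of length $N$ over $K$
\emph{colors}, and the other tries to identify it from the scores of a series of
guesses. We consider two ways to score a guess $V$.
\begin{itemize}
\item The \emph{sequence-alignment} score, $a(Q,V)$, is the length of a longest
common subsequence (LCS) of $Q$ and $V$. Equivalently, it is the largest size of
an \emph{alignment}, an order-preserving matching between equally colored
positions of the two strings.
\item The \emph{black-peg} score, $b(Q,V)$, defined when $|V|=N$, is the number
of positions $j$ with $Q[j]=V[j]$.
\end{itemize}
Goodrich~\cite{G} used this game to measure what repeated private comparisons
reveal about a DNA sequence. His first result is that it is NP-complete to decide
whether a list of guesses and alignment scores is consistent. Our main purpose is
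to simplify the proof of that theorem.

\subsection{Previous Related Work}

The consistency problem was proved NP-complete for the board game's scores by
Stuckman and Zhang~\cite{SZ}, and for black-peg scores by Goodrich~\cite{Gb}. The
proof for alignment scores in~\cite{G}, the only published one we know, adapts
the latter reduction from 3-Dimensional Matching. It uses a hidden string in four
sections, a null color, a separator color, four enforcer guesses, and a
three-guess gadget for each triple. One can also inherit hardness from Shortest
Common Supersequence~\cite{Ma,RU}, by demanding that every guess be matched in
full, but that moves the work into the hardness proof for supersequences.

Viglietta~\cite{V} proved hardness for the board game's scores and for black-peg
scores with just two colors, and also for a score that ignores order altogether.
His reduction from 3-SAT for the last of these~\cite[Lemma~3]{V} is the closest
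relative of ours. It uses the guess $(x,x,\bar x,\bar x,*,\ldots,*)$, where $*$
is a forbidden color, with response $1$ to force exactly one occurrence of $x$ or
$\bar x$. We use repetition for the same purpose.

On the learning side, Skiena and Sundaram~\cite{SS} reconstruct a string from
subsequence tests by merging its restrictions to disjoint sets of colors.
Richomme and Rosenfeld~\cite{RR} refine this to $N\lceil\log K\rceil+O(K\log N)$
tests, which for long strings beats the general bound $(N+1)K$ of~\cite{G}.
(Logarithms are base $2$.) Matsumoto and Shinohara~\cite{MS} show that
supersequence tests also suffice to learn a string. Hu {\it et al.}~\cite{H}
recover a binary string from $2N+2$ non-adaptive LCS scores.

\subsection{Attack Scenarios}

In the interactive scenario, Alice holds $Q$. The attacker, Bob, knows $N$ and
the alphabet, and sees each score before choosing his next guess. As
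in~\cite{G}, his alignment guesses need not have length $N$.

The non-interactive scenario is \emph{Sequence-Alignment Mastermind
Satisfiability}. The input is an alphabet, guesses $V_1,\ldots,V_g$ of a common
length $N$, and responses $r_1,\ldots,r_g$. The question is whether some string
$Q$ has $a(Q,V_i)=r_i$ for all $i$. One may require $|Q|=N$ or leave $|Q|$ free.
Our proofs cover both conventions.

\subsection{Our Results}

\begin{itemize}
\item We prove that Sequence-Alignment Mastermind Satisfiability is
NP-complete~\cite[Theorem~1]{G}, even when every response is $1$. The reduction
in~\cite{G} stores information in positions, and so must control how an alignment
can shift them. Ours stores it in the set of colors that occur, and the order of
$Q$ plays no role.
\item We show that, with unrestricted responses, the problem is NP-complete for
each fixed $K\ge2$, and hence for the DNA alphabet. The alphabet in~\cite{G}
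grows with the instance.
\end{itemize}
The only hardness result we use is the one used in~\cite{G}, the NP-completeness
of 3-Dimensional Matching. As a complement, Sections~\ref{sec:attack}
and~\ref{sec:ref} derive the query bounds of~\cite[Theorems~2 and~3]{G} from
standard techniques, credited there. We do not reprove~\cite[Theorem~4]{G}, on
insertions and deletions relative to a reference.

\section{NP-Completeness without Gadgets}

An instance of 3-Dimensional Matching (3DM) consists of disjoint $n$-element sets
$X,Y,Z$ and a set $T\subseteq X\times Y\times Z$ of $m$ triples. A \emph{perfect
matching} is a subset of $T$ covering each of the $3n$ elements exactly once, so
it has $n$ triples. Deciding whether one exists is NP-complete~\cite{K,GJ}.

\begin{theorem}\label{thm:np}
Sequence-Alignment Mastermind Satisfiability, with the alphabet as part of the
input, is NP-complete, even when every response is $1$.
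\end{theorem}

\begin{proof}
The problem is in NP, since LCS scores are computable by dynamic programming. (If
$|Q|$ is free, keep only the positions of $Q$ used by one optimal alignment with
each guess. This changes no score and leaves at most $gN$ positions.)

Given a 3DM instance, let $T_x$ be the set of triples containing the element
$x\in X\cup Y\cup Z$. We may assume $1\le|T_x|\le n/2$ for all $x$. Indeed, the
answer is no if some $T_x$ is empty, and adding $2m$ disjoint triples on new
elements raises $n$ by $2m$ without changing the answer.

The colors are the triples. For each element $x$, form the guess $V_x$ by listing
$T_x$ cyclically until the length is $n$, and give it the response $1$.

Let $Q$ be any string of triples, and let $k_x$ be the number of its positions
that hold a member of $T_x$. Then
\[
\min(k_x,2)\;\le\;a(Q,V_x)\;\le\;k_x .
\]
The upper bound holds because $V_x$ uses only colors from $T_x$. The lower bound
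holds because $V_x$ lists $T_x$ at least twice, so every string over $T_x$ of
length at most two is a subsequence of $V_x$. Hence $a(Q,V_x)=1$ if and only if
$k_x=1$. The strings satisfying all the responses are therefore exactly the
perfect matchings, listed in any order, and these have length $n$.
\end{proof}

This completes the proof of Goodrich's theorem. To go further and fix the
alphabet, we separate the colors by long runs, a common device in LCS reductions
(see, e.g.,~\cite{BK}).

\begin{theorem}\label{thm:binary}
For each fixed $K\ge2$, Sequence-Alignment Mastermind Satisfiability with $K$
colors is NP-complete.
\end{theorem}

\begin{proof}
Membership in NP is as before. Take a 3DM instance with $1\le|T_x|\le n/2$ and
the strings $V_x$ above, and number its triples $1,\ldots,m$. Encode a length-$n$
string $W$ that has $w_t$ copies of triple $t$ as
\[
\widehat W=0^{w_1}1^{2n}\,0^{w_2}1^{2n}\cdots0^{w_m}1^{2n}.
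\]
This string has $n$ zeros, $h=2nm$ ones, and length $N=n+h$. Give the guesses
$0^N$ and $1^N$ the responses $n$ and $h$, which say that $Q$ has exactly $n$
zeros and $h$ ones. Give each guess $\widehat V_x$ the response $h+1$.

The \emph{level} of a zero is the number of ones to its left, so the zeros
encoding triple $t$ have level $2n(t-1)$. Consider two strings, each with $n$
zeros and $h$ ones. An alignment that matches zeros of levels $p$ and $q$
contains at most $\min(p,q)+h-\max(p,q)=h-|p-q|$ pairs of ones, and at most $n$
pairs of zeros. Therefore:
\begin{quote}
$(*)$ An alignment of size greater than $h$ matches some pair of zeros, and the
levels in every such pair differ by less than $n$.
\end{quote}

Suppose $W$ lists a perfect matching, and put $Q=\widehat W$. Exactly one zero of
$Q$ has the same level as a zero of $\widehat V_x$. Matching it and all the ones
gives an alignment of size $h+1$. By $(*)$, an alignment of size greater than $h$
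can use no other zero of $Q$, so $a(Q,\widehat V_x)=h+1$.

Conversely, suppose $Q$ satisfies the responses. Let a zero of $Q$ \emph{select}
triple $t$ if its level differs from $2n(t-1)$ by less than $n$. Each zero
selects at most one triple, and by $(*)$ each element lies in a selected triple.
Thus at most $n$ triples cover all $3n$ elements, and they form a perfect
matching.
\end{proof}

\section{Attacks Using Sequence-Alignment Queries}\label{sec:attack}

Bob can learn $Q$ by pruning. He starts with $U=(1\,2\cdots K)^N$, which contains
$Q$ as a subsequence. He visits each of its $NK$ positions once, and deletes that
position if the shortened string still scores $N$. The final $U$ contains a copy
of $Q$. Any position outside this copy would have been deleted on its visit, so
$U=Q$. This is the familiar minimization of a positive example by membership
queries (see, e.g.,~\cite{A}), applied to the supersequence tests studied
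in~\cite{MS}.

To benefit from uneven color frequencies, or to keep his guesses short, Bob can
sort instead. The $K$ guesses $c^N$ give the number $d_c$ of occurrences of each
color $c$. Rename the colors so that $d_1\ge\cdots\ge d_K$. For colors $c\ne e$,
the $i$th $c$ precedes the $j$th $e$ exactly when at least $d_e-j+1$ copies of
$e$ follow it, that is, when
\[
c^{\,i}\,e^{\,d_e-j+1}\ \text{ is a subsequence of } Q .
\]
So one guess compares two occurrences, and learning $Q$ amounts to merging $K$
sorted lists, one per color. Bob starts with list $K$ and merges in lists
$K-1,\ldots,1$ in turn. Merging in list $i$ takes at most $d_i+\cdots+d_K$
comparisons, for a total of at most $\sum_i i\,d_i$. Here the two-run patterns
are classical~\cite[Chapter~6]{L}, the merging follows~\cite{SS,RR}, and the
order of the colors is that of~\cite{G}.

Finally, $\sum_i i\,d_i\le KN$. If $d_i\le N/(i^sH)$ for all $i$, with $s\ge1$,
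then each of the $K$ terms is at most $N/H$. We have proved the following.

\begin{theorem}
A string of known length $N$ over $K$ colors can be learned in polynomial time
with $NK$ alignment guesses of length less than $NK$, or with at most $(N+1)K$
alignment guesses of length at most $N$. If its sorted color counts satisfy
$d_i\le N/(i^sH)$ for all $i$, where $s\ge1$ and $H>0$, the second method uses at
most $K+KN/H$ guesses.
\end{theorem}

Taking $H=\sum_{i=1}^N i^{-s}$ gives the Zipf's Law bound
of~\cite[Theorem~2]{G}.

\section{Exploiting a Reference String}\label{sec:ref}

Now suppose Bob receives black-peg scores. He knows a string $R$ of length $N$
and a set of $M\ge1$ positions, called \emph{sites}, outside which $Q$ agrees
with $R$. Let $D$ be the set of sites where they differ, and put $s=|D|$ and
$L=\lceil\log M\rceil$. We use halving, as in~\cite{C,Gb,G}, but find the
locations before the colors, which avoids solving a linear system at each step.

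Assume $K\ge2$, since otherwise there is nothing to learn. View colors as
residues modulo $K$, and call $\delta_j=Q[j]-R[j]$ the \emph{offset} at $j$. Bob
first guesses $R$. If $V$ is obtained from $R$ by adding $c\ne0$ on a set $S$ of
sites, then
\begin{equation}\label{eq:offset}
b(Q,V)-b(Q,R)=|\{j\in S:\delta_j=c\}|-|\{j\in S:\delta_j=0\}| .
\end{equation}

\emph{Locations.} Take $c=1$ and add $|S|$ to (\ref{eq:offset}). The result is
the total weight of $S$, where a site weighs $0$ if its offset is $0$, weighs $2$
if its offset is $1$, and weighs $1$ otherwise. Bob weighs the block of all
sites. He then recursively halves each non-singleton block of positive weight,
weighing one half and subtracting to get the other. This finds $D$, with at most
$\min(2^\ell,s)$ halvings at each depth $\ell=0,\ldots,L-1$.

\emph{Colors.} For $S\subseteq D$, (\ref{eq:offset}) simply counts the sites of
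$S$ with offset $c$. So $K-2$ guesses and a subtraction give the multiplicities
of all the nonzero offsets. While $i\ge1$ sites of $D$ are unresolved, Bob picks
an offset whose multiplicity is not yet exhausted, and finds one of these sites
with that offset by binary search, in at most $\lceil\log i\rceil$ guesses.

Since $\lceil\log i\rceil$ counts the integers $\ell\ge0$ with $2^\ell<i$, and
$s\le2^L$, the binary searches use at most $\sum_{\ell<L}\max(s-2^\ell,0)$
guesses. The whole attack therefore uses at most
\[
2+(K-2)+\sum_{\ell=0}^{L-1}\bigl(\min(2^\ell,s)+\max(s-2^\ell,0)\bigr)=K+sL
\]
guesses. This gives~\cite[Theorem~3]{G}.

\begin{theorem}
Suppose a string $Q$ over $K$ colors differs from a known reference by $s$
substitutions, all within a known set of $M\ge1$ sites. Then $Q$ can be learned
in polynomial time with at most $s\lceil\log M\rceil+K$ black-peg guesses.
\end{theorem}

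\section{Discussion and Future Directions}

Sequence-Alignment Mastermind Satisfiability is hard because a score of $1$ can
say ``exactly one of these colors occurs, and it occurs once.'' That is already
an exact-cover constraint, so over a large alphabet no control of alignments is
needed.

A similarly short treatment of~\cite[Theorem~4]{G} would be welcome. The argument
there deletes $r$ positions of $R$ to form a guess $V$, and reads
$a(Q,V)-a(Q,R)+r$ as the number of those deletions that occurred in $Q$. This
step needs an assumption excluding accidental alignments, even when there are no
insertions. For example, let $R=001010$, obtain $Q=00101$ by deleting position
$6$, and obtain $V=0010$ by deleting positions $1$ and $3$. The expression equals
$4-5+2=1$, although neither tested deletion occurred. The example does not refute
the stated query bound, and we make no claim about that bound.

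\end{document}
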